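\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\wb}{\overline w}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\diag}{diag}

\title{Under Worst-Case Imbalance, Zero-Centroid Regularization\\ Must Grow Linearly with the Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou et al.\ (2022) proved that, for $k\le d+1$ classes in dimension $d$, margin-based softmax losses reach the largest class and sample margins under any class imbalance, provided the centroid $\wb$ of the prototypes is exactly zero. They proposed to enforce this with the penalty $\lambda\|\wb\|^2$. We determine how far their hypothesis can be relaxed, for global minimizers with free unit features and their largest margin softmax loss of scale $s\ge1$. Two sufficiently rare classes receive the same prototype whenever $s(4\lambda+2)<k-6$. For $k\ge80s$, this can happen even under the constraint $\|\wb\|\le80s/k^2$. Conversely, on every dataset both margins are nearly optimal once $\lambda\gg k$ or $\|\wb\|\ll1/k^2$. For fixed $s$, the necessary weight is therefore of order $k$, and the tolerable centroid is of order $1/k^2$. The linear lower bound extends to NormFace and CosFace for large $k$ and, for $d\ge k$, to a family of smooth convex pairwise regularizers. In contrast, the unsquared penalty $\lambda\|\wb\|$ gives the largest margins on every dataset exactly when $\lambda\ge k/(k-1)$.
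\end{abstract}

\section{Introduction}

Softmax losses with normalized features and prototypes are widely used to learn discriminative representations \citep{normface,cosface,ldam}. If the features are treated as free variables and the $k\le d+1$ classes are balanced, the optimal prototypes form a regular simplex \citep{lu,zhou}. Class imbalance destroys this geometry, and rare classes may end up with a common prototype. \citet{fang} named this effect \emph{minority collapse}. Thresholds for it are known for cross-entropy with weight decay \citep{hong,dang} and for contrastive losses \citep{nguyen}. Reweighting the samples by inverse class frequency restores the simplex \citep{li}.

\citet[Theorem 3.5]{zhou} found a remedy that needs no class frequencies. If the prototypes sum to zero, then the simplex is optimal for every class separately, and so the class sizes do not matter. This led them to \emph{zero-centroid regularization}, which adds $\lambda\|\wb\|^2$ to the loss. A finite penalty, however, makes the centroid small rather than zero. Their theorem does not cover that situation, and the collapse thresholds above concern objectives without such a penalty. How large must $\lambda$ be, and how small must the centroid be, before the guarantee returns?

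We answer both questions up to constant factors, for a fixed scale $s$. To our knowledge, no margin bound in either direction was known for a finite positive $\lambda$. All our results concern global minimizers with free unit features, $k\le d+1$ and $s\ge1$. The loss is the largest margin softmax (LM-Softmax) of \citet{zhou} unless stated otherwise. Our contributions are the following.

\begin{itemize}
\item We show that two rare classes in an otherwise balanced dataset defeat the penalty. They merge exactly unless $\lambda\ge(1-o(1))k/(4s)$, where $o(1)$ refers to $k/s\to\infty$. For given $\lambda$ and $s$, an imbalance ratio independent of $k$ suffices for all large $k$.
\item We show that averaged smooth convex pairwise energies also need a weight linear in $k$, when $d\ge k$.
\item We prove a matching guarantee that is uniform over all class distributions. For $k\ge6$, $s\le k$ and $\lambda$ at least a constant multiple of $k$, the worst-case excess cosine over the simplex is $\Theta(k/(s\lambda))$, with absolute constants. For $k\ge10$, $s\le k$ and $\varepsilon$ at most a small constant multiple of $1/k^2$, it is $\Theta(k^2\varepsilon/s)$ under the constraint $\|\wb\|\le\varepsilon$.
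\end{itemize}

\section{Margins and the Regularized Objective}

Let $W=(w_1,\dots,w_k)$ be prototypes on the sphere $\mathbb S^{d-1}$, with centroid $\wb=\frac1k\sum_jw_j$. Throughout, $3\le k\le d+1$ and $s\ge1$. Class $i$ holds a proportion $\pi_i>0$ of the samples. \textbf{The proofs are given in Appendix~\ref{app}.}

\subsection{Class Margin and Sample Margin}
The class margin is $m_c=\min_{i\ne j}\angle(w_i,w_j)$. A feature $z\in\mathbb S^{d-1}$ with label $i$ has sample margin $w_i\T z-\max_{j\ne i}w_j\T z$, and $\gamma_{\min}$ is the smallest sample margin in the dataset. One always has
\[
\cos m_c\ge-\frac1{k-1},\qquad \gamma_{\min}\le\frac k{k-1}.
\]
Both bounds are attained by the regular simplex, with each feature equal to its prototype \citep[Lemma 2.1 and Proposition 2.3]{zhou}. We call $\cos m_c+\frac1{k-1}$ the \emph{excess cosine}. If two prototypes coincide, then $m_c=0$ and $\gamma_{\min}\le0$.

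\subsection{Regularized Objective}
The LM-Softmax loss of a feature $z$ with label $i$ is
\[
\ell_i(W,z)=\frac1s\log\sum_{j\ne i}\exp\big(s(w_j-w_i)\T z\big).
\]
The features are free, so each sample of class $i$ attains $\varphi_i(W)=\min_{z\in\mathbb S^{d-1}}\ell_i(W,z)$. Minimizing the regularized empirical risk therefore amounts to
\begin{equation}\label{P}
\min_{w_1,\dots,w_k\in\mathbb S^{d-1}}\ \sum_{i=1}^k\pi_i\varphi_i(W)+\lambda\|\wb\|^2,\qquad\lambda\ge0 .
\end{equation}
A minimizer always means a global one. At a minimizer, all samples of class $i$ share one feature $z_i$ (Lemmas~\ref{lem:dual} and~\ref{lem:centroid}).

\section{The Limits of Zero-Centroid Regularization}

\subsection{Lower Bounds}

Let $D_\rho$ be a dataset in which classes $1$ and $2$ have equal size and every other class is $\rho$ times as large.

\begin{theorem}\label{thm:lower}
Let $k\ge6$, $0<\delta<1$ and $\rho\ge100e^{2s}(2\lambda+1)/\delta$. Every minimizer of \eqref{P} on $D_\rho$ satisfies
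\[
w_1\T w_2\ \ge\ \min\Big\{1,\ \frac{(1-\delta)(k-5)}{s(4\lambda+2)}-\frac1{k-1}\Big\}.
\]
In particular, if $s(4\lambda+2)\le(1-\delta)(k-6)$, then $w_1=w_2$.
\end{theorem}

The following heuristic, which the proof does not use, explains the threshold. Write $x=w_1\T w_2$. Moving the centroid towards $w_1+w_2$ helps the frequent classes, with a net gain of about $(1+x)/(2\lambda k^2)$. Raising $x$ disturbs two logits of each frequent class by only about $x/k$, which costs about $sx^2/k^3$. The best trade-off is $x\approx k/(4s\lambda)$.

One might hope to avoid the factor $k$ by penalizing higher moments of the prototypes as well. The next theorem rules this out for a broad family of regularizers.

\begin{theorem}\label{thm:general}
Let $d\ge k$. Let $R$ be a convex, continuously differentiable function of the cosines $(w_i\T w_j)_{i<j}$ that is invariant under relabeling the classes. Suppose that its partial derivatives are at most $2\lambda/k^2$ in absolute value, and that its value at the simplex is at most its value at $k$ identical prototypes. If $k\ge100e^{2s}(1+\lambda)$, then there is a dataset on which every minimizer of $\sum_i\pi_i\varphi_i+R$ has $m_c=0$.
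\end{theorem}

The theorem covers $R=\frac\lambda{k^2}\sum_{i\ne j}f(w_i\T w_j)$ for convex $f\in C^1$ with $|f'|\le1$ and $f(-\frac1{k-1})\le f(1)$. Examples are zero-centroid regularization ($f(t)=t$), the frame potential ($f(t)=t^2/2$) and Gaussian kernel energies. It does not cover singular energies such as the Riesz energy.

\subsection{A Guarantee for Every Class Distribution}

A direct comparison of risks with the simplex controls a class only in proportion to $\pi_i$, so it says almost nothing about very rare classes. The following bound does not depend on the class proportions at all.

\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ with the following property. Let $W$ minimize \eqref{P} on any dataset, and put
\[
\kappa=\min\{k/\lambda,\ k^2\|\wb\|\},
\]
where $k/0=\infty$. If $\kappa\le c$, then for all $i\ne j$,
\[
\Big|w_i\T w_j+\frac1{k-1}\Big|\le C\Big(\frac1s+\frac1k\Big)\kappa,\qquad
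\|z_i-w_i\|\le\frac{C\kappa}k,\qquad
\gamma_{\min}\ge\frac k{k-1}-C\Big(\frac1s+\frac1k\Big)\kappa .
\]
\end{theorem}

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that for $k\ge6$, $s\le k$ and $\lambda\ge k/c$, the supremum of the excess cosine over all datasets is $\Theta(k/(s\lambda))$. In this range, no long-tailed distribution is worse than two rare classes by more than a constant factor.

\textbf{Approximately Zero Centroid.} The same theorems tell how much the hypothesis $\wb=0$ of \citet[Theorem 3.5]{zhou} can be weakened.

\begin{corollary}\label{cor:tol}
Consider minimizing $\sum_i\pi_i\varphi_i$ subject to $\|\wb\|\le\varepsilon$, where $\varepsilon>0$.
\begin{itemize}
\item[(a)] If $k^2\varepsilon\le c$, then on every dataset every minimizer obeys the bounds of Theorem~\ref{thm:upper} with $\kappa=k^2\varepsilon$.
\item[(b)] If $k\ge10$, $\varepsilon\le1/k$ and $\rho$ is large enough, then every minimizer on $D_\rho$ has $w_1\T w_2\ge\min\{1,\frac{k^2\varepsilon}{72s}-\frac1{k-1}\}$. In particular, $w_1=w_2$ when $k\ge80s$ and $\varepsilon=80s/k^2$.
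\end{itemize}
\end{corollary}

Thus the sum of all $k$ unit prototypes may be forced to have length $O(s/k)$, and the class margin can still be zero.

\textbf{Other Margin-Based Losses.} NormFace, CosFace and LDAM have the form $\log(1+e^{s(\ell_i+\beta_i)})$, where $\beta_i$ is the additive margin of class $i$.

\begin{corollary}\label{cor:other}
Replace $\ell_i$ by $\log(1+e^{s(\ell_i+\beta_i)})$ in \eqref{P}.
\begin{itemize}
\item[(a)] Theorem~\ref{thm:upper} holds with $\kappa=\min\{sk/\lambda,\ k^2\|\wb\|\}$.
\item[(b)] If $\beta_1=\dots=\beta_k\ge0$, $k\ge e^{2s}+1$ and $\rho\ge400e^{2s}(4\lambda+1)$, then every minimizer on $D_\rho$ has $w_1\T w_2\ge\min\{1,\frac{k-5}{16\lambda+4s}-\frac1{k-1}\}$.
\end{itemize}
\end{corollary}

\textbf{Unsquared Regularization.} As a function of the cosines, $\|\wb\|$ has unbounded derivatives, so it escapes Theorem~\ref{thm:general}. The next statement is an instance of the exact penalty principle \citep{zangwill}, with the best constant.

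\begin{proposition}\label{prop:exact}
Replace $\lambda\|\wb\|^2$ by $\lambda\|\wb\|$ in \eqref{P}. Then all minimizers on all datasets attain the largest class and sample margins if and only if $\lambda\ge k/(k-1)$.
\end{proposition}

\section{Conclusion}

An exactly zero centroid protects the margins against any imbalance. At a fixed scale, this protection lasts only up to a centroid of order $1/k^2$, and a quadratic penalty needs a weight of order $k$ to secure it. We have not found the exact dependence on $s$ of the weight at which collapse stops: it lies between about $k/(4s)$ and $O(k)$. Our examples also use imbalance ratios exponential in $s$. They limit worst-case guarantees, and we make no claim about training on particular benchmarks.

\begin{thebibliography}{99}
\bibitem[Burer and Monteiro(2003)]{burer} S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Mathematical Programming}, 2003.
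\bibitem[Cao et~al.(2019)]{ldam} K.~Cao, C.~Wei, A.~Gaidon, N.~Arechiga, and T.~Ma. Learning imbalanced datasets with label-distribution-aware margin loss. \emph{NeurIPS}, 2019.
\bibitem[Dang et~al.(2024)]{dang} H.~Dang, T.~Tran, T.~Nguyen, and N.~Ho. Neural collapse for cross-entropy class-imbalanced learning with unconstrained ReLU feature model. arXiv:2401.02058, 2024.
\bibitem[Fang et~al.(2021)]{fang} C.~Fang, H.~He, Q.~Long, and W.~J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{PNAS}, 2021.
\bibitem[Hong and Ling(2023)]{hong} W.~Hong and S.~Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. arXiv:2309.09725, 2023.
\bibitem[Li et~al.(2026)]{li} Q.~Li, H.~Xiao, L.~Shen, and Y.~Huang. Neural collapse on imbalanced datasets and open-set scenario. arXiv:2611.07753, 2026.
\bibitem[Lu and Steinerberger(2020)]{lu} J.~Lu and S.~Steinerberger. Neural collapse with cross-entropy loss. arXiv:2012.08465, 2020.
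\bibitem[Nguyen et~al.(2026)]{nguyen} T.~Nguyen, S.~Aeron, D.~R. Brown III, and P.~Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
\bibitem[Wang et~al.(2017)]{normface} F.~Wang, X.~Xiang, J.~Cheng, and A.~L. Yuille. NormFace: $L_2$ hypersphere embedding for face verification. \emph{ACM Multimedia}, 2017.
\bibitem[Wang et~al.(2018)]{cosface} H.~Wang et~al. CosFace: Large margin cosine loss for deep face recognition. \emph{CVPR}, 2018.
\bibitem[Zangwill(1967)]{zangwill} W.~I. Zangwill. Non-linear programming via penalty functions. \emph{Management Science}, 1967.
\bibitem[Zhou et~al.(2022)]{zhou} X.~Zhou, X.~Liu, D.~Zhai, J.~Jiang, X.~Gao, and X.~Ji. Learning towards the largest margins. \emph{ICLR}, 2022. arXiv:2206.11589.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Write $n=k-1$, $\sigma=k/n$ and $K=W\T W$. A \emph{correlation matrix} is a positive semidefinite $k\times k$ matrix with unit diagonal. The proofs allow any positive real $\pi_i$ with sum $1$.

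\subsection{Optimality Conditions}

Passing to a convex problem in a Gram matrix and exploiting its symmetry is standard in this area \citep{fang,hong,nguyen}. \citet{nguyen} also prove a rank bound like the one below for contrastive losses. Obtaining a dual certificate from an unused dimension goes back to \citet{burer}.

\begin{lemma}\label{lem:dual}
Let $H$ be the entropy, and let $p$ range over probability vectors whose $i$-th entry is zero. Then
\begin{equation}\label{dual}
\varphi_i(W)=\max_p\ \{H(p)/s-\|W(e_i-p)\|\}.
\end{equation}
Hence $\varphi_i$ is a continuous convex function of $K$. The maximizer $p_i=(p_{ij})_j$ is unique and continuous in $K$. If the prototypes are not all equal, then the optimal feature $z_i$ is unique, and with $b_i=e_i-p_i$,
\begin{equation}\label{feat}
Wb_i=\zeta_iz_i,\qquad 0<\zeta_i\le2,\qquad p_{ij}\propto\exp(sw_j\T z_i)\quad(j\ne i).
\end{equation}
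\end{lemma}

\begin{proof}
Formula \eqref{dual} is trivial if all prototypes are equal. Otherwise, use $\ell_i(W,z)=\max_p\{H(p)/s-z\T W(e_i-p)\}$. The maximum is attained at the softmax vector $p$, and $\nabla_z\ell_i=-W(e_i-p)$. This gradient never vanishes, since the unit ball is strictly convex. So the minimizers of the convex function $\ell_i(W,\cdot)$ on the ball form a convex subset of the sphere, that is, a single point. Its optimality condition is \eqref{feat}, and the minimax theorem gives \eqref{dual} with the same $p$. Finally, the expression in \eqref{dual} is jointly continuous, convex in $K$ and strictly concave in $p$.
\end{proof}

Taking $p$ uniform in \eqref{dual} gives
\begin{equation}\label{jensen}
\varphi_i(W)\ge\frac{\log n}s-\sigma\|w_i-\wb\|.
\end{equation}
At the simplex, equality holds and $\varphi_i=\frac{\log n}s-\sigma$. Put $\mu_i=\pi_i/\zeta_i$.

\begin{lemma}\label{lem:cert}
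Let $R$ be a continuously differentiable function of $(K_{jl})_{j<l}$, and let $K\ne\one\one\T$ minimize $\sum_i\pi_i\varphi_i+R$ over all correlation matrices. Let $B$ be symmetric, with $B_{jl}=\partial R/\partial K_{jl}$ for $j<l$ and any diagonal. Then there is a unique $\omega\in\mathbb R^k$ such that
\[
M=\diag(\omega)+B-\sum_i\mu_ib_ib_i\T
\]
satisfies $WM=0$. Moreover, $M\succeq0$.
\end{lemma}

\begin{proof}
Realize $K$ in $\mathbb R^{k+1}$. Stationarity in $w_j$ reads $-\sum_i\pi_ib_{ij}z_i+\sum_lB_{jl}w_l+\omega_jw_j=0$, which determines $\omega_j$. By \eqref{feat}, this is $WM=0$.

Let $\nu$ be a unit vector orthogonal to all $w_j$, and hence to all $z_i$. Given $\xi,\psi\in\mathbb R^k$, replace $w_j$ by $\sqrt{1-\tau\xi_j^2}\,w_j+\sqrt\tau\,\xi_j\nu$ and $z_i$ by $\sqrt{1-\tau\psi_i^2}\,z_i+\sqrt\tau\,\psi_i\nu$. The right derivative of $\sum_i\pi_i\ell_i+R$ at $\tau=0$ is
\[
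\tfrac12\xi\T(\diag(\omega)+B)\xi+\sum_i\pi_i\big(\tfrac12\zeta_i\psi_i^2-\psi_i\,b_i\T\xi\big),
\]
and it must be nonnegative. The choice $\psi_i=b_i\T\xi/\zeta_i$ gives $\xi\T M\xi\ge0$.
\end{proof}

For $R=\lambda\|\wb\|^2$ we take $B=\frac{2\lambda}{k^2}\one\one\T$. The simplex has a smaller objective than $\one\one\T$, so Lemma~\ref{lem:cert} applies to every minimizer.

\begin{lemma}\label{lem:centroid}
The Gram matrices of the minimizers of \eqref{P} are exactly the minimizers of its objective over all correlation matrices. For each of them, put $v=\omega+\frac{2\lambda}k\one$ and $V=\one\T v$. Then
\begin{equation}\label{basic}
Wv=0,\qquad \sum_j\omega_j=\sum_i\pi_i\zeta_i-2\lambda\|\wb\|^2,\qquad V>2\lambda(1-\|\wb\|^2)\ge0,\qquad\lambda\|\wb\|\le\sigma .
\end{equation}
For every $\xi\perp\one$,
\begin{equation}\label{form}
\sum_i\mu_i(b_i\T\xi)^2\le\sum_j\omega_j\xi_j^2-\frac{(\omega\T\xi)^2}V,
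\end{equation}
with equality if $W$ has rank $k-1$.
\end{lemma}

\begin{proof}
Take a minimizer over correlation matrices. Since $b_i\perp\one$, we have $M\one=v$, and so $Wv=0$. The second identity in \eqref{basic} is $\operatorname{tr}(KM)=0$, and it gives the bound on $V$. Thus $v\ne0$, so $K$ has rank at most $k-1\le d$. This proves the first claim.

Comparing with the simplex through \eqref{jensen} gives $\lambda\|\wb\|^2\le\sigma\|\wb\|$. Inequality \eqref{form} is the Cauchy--Schwarz inequality $\xi\T M\xi\ge(\xi\T M\one)^2/\one\T M\one$. If $W$ has rank $k-1$, then $M$ has rank one and equality holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $m=k-2\ge4$ and $\tau=e^{2s}/\rho\le\delta/(100(2\lambda+1))$.

\emph{Step 1: symmetry.} Average $K$ over the permutations of $\{1,2\}$ and of $\{3,\dots,k\}$. By convexity the result is a minimizer, and it has the same $K_{12}$. So we may assume that $K$ is invariant under these permutations. By uniqueness, so are $p_{ij}$, $\zeta_i$, $\mu_i$ and $\omega_i$. Write
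\[
u=p_{12},\qquad p=p_{34},\qquad q=p_{31},\qquad\text{so that}\quad(m-1)p+2q=1 .
\]
Assume $K_{12}<1$, as otherwise there is nothing to prove. We also have $K_{34}<1$. Indeed, $K_{34}=1$ would give $\varphi_3\ge\frac1s\log(m-1)\ge\frac{\log n}s-\log\frac53$. Since $\varphi_1\ge\frac{\log n}s-2$ and $2\pi_1\le\frac1{200}$, the objective would exceed that of the simplex.

Thus $e_1-e_2$ and $e_3-e_4$ are eigenvectors of $K$ with positive eigenvalues, and so they lie in $\ker M$. Evaluating the quadratic form of $M$ on them gives
\begin{equation}\label{om}
\omega_1=\mu_1(1+u)^2,\qquad\omega_3=\mu_3(1+p)^2 .
\end{equation}
In particular, $v$ has positive entries. By $Wv=0$, the rare and the frequent prototypes have means $-r\nu$ and $a\nu$, where $\nu$ is a unit vector, $a,r\ge0$ and $mv_3a=2v_1r$. (If $a=r=0$, take $\nu$ in an extra dimension.) By symmetry,
\[
w_{1}=-r\nu+f,\qquad w_2=-r\nu-f,\qquad w_j=a\nu+f_j\quad(j\ge3).
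\]
Here $\nu$, $f$ and the span of the $f_j$ are mutually orthogonal, and the $f_j$ form a centered regular simplex with $\|f_j\|^2=1-a^2$. Also $2r^2=1+K_{12}$. It follows that
\begin{equation}\label{Wb}
Wb_1=(1+u)f-(1-u)(a+r)\nu,\qquad Wb_3=(1+p)f_3+2q(a+r)\nu .
\end{equation}

\emph{Step 2: the rare classes have small multipliers.} By \eqref{Wb}, $\zeta_1\ge1-u$. By \eqref{feat}, $mu/(1-u)=p_{12}/p_{13}\le e^{2s}$. Hence $mu\mu_1\le\tau\pi_3$ and $\mu_1\le\pi_1(1+e^{2s}/m)\le\frac54\tau\pi_3$. Since $\omega_3\ge\pi_3/2$, we obtain
\begin{equation}\label{small}
mu\mu_1\le2\tau\omega_3,\qquad\omega_1\le10\tau\omega_3 .
\end{equation}
In particular $v_1\le v_3$, so $a\le2r/m$.

\emph{Step 3: a gap between $p$ and $q$.} Apply \eqref{form} to $\xi=(\frac12,\frac12,-\frac1m,\dots,-\frac1m)$. We have $b_1\T\xi=(1-u)k/(2m)$ and $b_3\T\xi=-qk/m$, so
\[
\frac{\mu_3q^2k^2}m+\frac{\mu_1(1-u)^2}2\le\frac{\omega_1}2+\frac{\omega_3}m-\frac{(\omega_3-\omega_1)^2}V .
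\]
Put $\Omega=m\omega_3$. Then $V=2\lambda+\Omega+2\omega_1\le(1+5\tau)(2\lambda+\Omega)$. Multiplying by $m/\omega_3$ and using \eqref{om} and \eqref{small} gives
\begin{equation}\label{gap}
1-\Big(\frac{kq}{1+p}\Big)^2\ \ge\ \frac{(1-10\tau)^2}{1+5\tau}\cdot\frac\Omega{2\lambda+\Omega}-4\tau\ \ge\ \frac\Omega{2\lambda+\Omega}-29\tau .
\end{equation}
The right side is positive, because $\Omega\ge m\pi_3/2\ge1/3$. As $1+p=mp+2q$, we get $q<p$. Therefore $q<1/n<p$ and $kq/(1+p)\ge q/p$.

By \eqref{Wb}, $\zeta_3^2\ge\sigma^2(1-4/m^2)\ge1$ for $m\ge4$. Since $\rho\ge2$, also $\zeta_3\Omega=m\pi_3(1+p)^2\ge m\sigma^2/n\ge1$. These two bounds give $\zeta_3\Omega/(2\lambda+\Omega)\ge1/(2\lambda+1)$. Combining \eqref{gap} with $\zeta_3\le2$ and $-\log x\ge\frac12(1-x^2)$, we find
\begin{equation}\label{loggap}
\zeta_3\log\frac pq\ \ge\ \frac12\Big(\frac1{2\lambda+1}-58\tau\Big)\ \ge\ \frac{1-\delta}{4\lambda+2}.
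\end{equation}

\emph{Step 4: the gap forces $w_1$ and $w_2$ together.} By \eqref{feat} and \eqref{Wb},
\begin{align*}
\frac{\zeta_3}s\log\frac pq=(w_4-w_1)\T Wb_3&=2q(a+r)^2-\frac{(1+p)(1-a^2)}{m-1}\\
&\le\frac{2r^2k^2}{nm^2}-\frac{k(1-4r^2/m^2)}{n(m-1)}=\frac{k}{m(m-1)}\Big(K_{12}+\frac1n\Big).
\end{align*}
The last equality uses $k(m-1)+2=mn$ and $2r^2=1+K_{12}$. Since $m(m-1)/k\ge k-5$, the stated bound follows from \eqref{loggap}. The final claim holds because $\frac{k-5}{k-6}\ge1+\frac1n$ for $k>6$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

This time let classes $1$ and $2$ be the frequent ones, with $\pi_1=\pi_2$ and $\pi_3=\dots=\pi_k\to0$. Since $d\ge k$, every correlation matrix is feasible. Suppose that each dataset in this sequence has a minimizer with $m_c>0$. Averaging as above, we may assume that $K$ is invariant and that all its off-diagonal entries are below $1$. We keep the notation $m,u,p,q$.

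Every limit point of these matrices minimizes $\frac12(\varphi_1+\varphi_2)+R$. It is not $\one\one\T$, because the simplex has a smaller value. By invariance, $K_{13}$ therefore stays away from $1$. Since $\zeta_3\ge w_3\T Wb_3\ge q(1-K_{13})$ and $q\ge e^{-2s}/n$, we get $\mu_3\to0$. Also $\mu_1\ge\pi_1/2\ge1/5$ eventually.

As before, $e_1-e_2$ and $e_3-e_4$ lie in $\ker M$. So $M_{11}=M_{12}$ and $M_{33}=M_{34}$, and $M\succeq0$ gives
\begin{equation}\label{minor}
M_{12},M_{34}\ge0,\qquad M_{13}^2\le M_{12}M_{34}.
\end{equation}
For $j\ne l$ we have $M_{jl}=B_{jl}+\mu_jp_{jl}+\mu_lp_{lj}-\sum_{i\ne j,l}\mu_ip_{ij}p_{il}$. With $L=2\lambda/k^2$, this yields
\[
M_{13}\ge\mu_1(1-u)^2/m-L,\qquad M_{12}\le L+2\mu_1u,\qquad M_{34}\le L+2\mu_3 .
\]
We have $mu\le e^{2s}$. The assumption on $k$ then gives $u\le0.011$ and $mL/\mu_1\le10\lambda/k\le0.1e^{-2s}\le0.014$. Multiplying \eqref{minor} by $m^2/\mu_1^2$, we obtain
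\[
0.9\le(0.014+2e^{2s})(0.1e^{-2s}+o(1))\le0.21+o(1),
\]
a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

In this subsection, $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\|\cdot\|$ is the Frobenius norm on matrices. Order the classes so that $\pi_1\le\dots\le\pi_k$, and set
\[
P_j=\pi_j+2\pi_3,\qquad h_j=\sqrt{P_j+1/k}.
\]
Since $\pi_3\le1/(k-2)$, we have $\sum_jh_j^2\lesssim1$ and $h_1,h_2\lesssim k^{-1/2}$. For a $k\times k$ matrix $X$ with entrywise absolute value $|X|$, define
\[
[X]=\big\||X|\one\big\|+\big\||X|\T\one\big\|,\qquad
\cN(X)^2=\sum_i\pi_i\min_{c_i\in\mathbb R}\sum_{j\ne i}\frac{(X_{ij}-c_i)^2}{P_j}.
\]
Then $\|X\|\le[X]\le2\sqrt k\|X\|$, and $\cN$ is a seminorm.

The key step is a linear estimate whose constant does not depend on $\pi$ or $k$.

\begin{lemma}\label{lem:linear}
Let $X$ have zero diagonal and zero row sums. Suppose that for some $y\in\mathbb R^k$ and all $i\ne j$,
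\[
\pi_iX_{ij}+\pi_jX_{ji}=y_i+y_j+Q_{ij},\qquad|Q_{ij}|\le\alpha\sqrt{P_iP_j}\,h_ih_j .
\]
Then $\|X\|+\cN(X)\lesssim A$, where $A=\alpha+[X-X\T]$.
\end{lemma}

\begin{proof}
Adding $Q_{12}$ to $y_1$ and doubling $\alpha$, we may assume $Q_{12}=0$. Put
\[
\theta_{ij}=\frac{\pi_i}{\pi_i+\pi_j},\qquad\chi_{ij}=\frac{2\pi_3}{\pi_i+\pi_j},\qquad D_i=\sum_{j\ne i}\theta_{ij},\qquad u_i=\frac{y_i}{P_i}.
\]
Let $T_{ij}=\theta_{ij}X_{ij}+\theta_{ji}X_{ji}$, a symmetric matrix with zero diagonal. We have $X_{ij}-T_{ij}=\theta_{ji}(X_{ij}-X_{ji})$ and $(\pi_i/P_j)\theta_{ji}^2\le\theta_{ij}\theta_{ji}\le1$. Hence $\|X-T\|$, $\cN(X-T)$ and $\|T\one\|$ are all at most $A$, and it suffices to treat $T$. For $i\neq j$,
\begin{equation}\label{Tij}
T_{ij}=\theta_{ij}u_i+\theta_{ji}u_j+\chi_{ij}(u_i+u_j)+r_{ij},\qquad r_{ij}=\frac{Q_{ij}}{\pi_i+\pi_j}.
\end{equation}
Here $r_{12}=0$. For every other pair, $\chi_{ij}\le2$ and
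\begin{equation}\label{rij}
r_{ij}^2\le\alpha^2h_i^2h_j^2(\theta_{ij}+\chi_{ij})(\theta_{ji}+\chi_{ij})\le\alpha^2h_i^2h_j^2(\theta_{ij}\theta_{ji}+3\chi_{ij}).
\end{equation}

\emph{An energy bound.} Let
\[
\mathcal E^2=\sum_i(1+D_i)u_i^2+\sum_{i<j}\chi_{ij}(u_i+u_j)^2+\Big(\sum_iu_i\Big)^2 .
\]
Because $\theta_{ij}+\theta_{ji}=1$, formula \eqref{Tij} gives
\[
u\T T\one=\sum_i\Big(D_i-\frac12\Big)u_i^2+\frac12\Big(\sum_iu_i\Big)^2+\sum_{i<j}\chi_{ij}(u_i+u_j)^2+\sum_{i<j}(u_i+u_j)r_{ij}.
\]
For $i\ge4$ we have $D_i\ge3/2$. For $i<j\le3$ we have $\chi_{ij}\ge1$, and $\sum_{i<j\le3}(u_i+u_j)^2\ge u_1^2+u_2^2+u_3^2$. Applying this to three quarters of the third term shows that the first three terms sum to at least $\mathcal E^2/4$. The last term is $O(\alpha\mathcal E)$, by \eqref{rij}, the Cauchy--Schwarz inequality, and
\begin{equation}\label{theta}
\theta_{ij}\theta_{ji}(u_i\pm u_j)^2\le2\theta_{ij}u_i^2+2\theta_{ji}u_j^2 .
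\end{equation}
Since $u\T T\one\le\mathcal EA$, we conclude that $\mathcal E\lesssim A$. By \eqref{Tij} and \eqref{rij}, the entries of $T$ other than $T_{12}=T_{21}$ have sum of squares $O(A^2)$.

\emph{The entry $T_{12}$.} For $i\in\{1,2\}$ and $j\ge3$,
\[
T_{ij}=\frac{y_i}{\pi_i+\pi_j}+u_j+O\Big(\frac{\pi_3}{\pi_j}|u_j|\Big)+r_{ij}.
\]
We sum this over $j\ge3$. First, $|\sum_{j\ge3}u_j|\lesssim\mathcal E$. Second, $D_j$ is nondecreasing in $j$, so $\sum_{l\ge3}(\pi_3/\pi_l)^2\le1+2D_3\le1+2D_j$ for $j\ge3$. The Cauchy--Schwarz inequality then gives $\sum_{j\ge3}(\pi_3/\pi_j)|u_j|\lesssim\mathcal E$. Third, $\sum_j|r_{ij}|\lesssim\alpha h_i\sum_jh_j\lesssim\alpha$. As $|(T\one)_i|\le A$, we obtain
\[
T_{12}+\Phi_iy_i=O(A),\qquad\Phi_i=\sum_{j\ge3}\frac1{\pi_i+\pi_j}\qquad(i=1,2).
\]
Divide by $\Phi_i$, add the two equations, and use $y_1+y_2=(\pi_1+\pi_2)T_{12}$. This gives
\[
(\Phi_1^{-1}+\Phi_2^{-1}+\pi_1+\pi_2)\,|T_{12}|\lesssim(\Phi_1^{-1}+\Phi_2^{-1})A .
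\]
Hence $|T_{12}|\lesssim A$, and so $\|T\|\lesssim A$.

\emph{The seminorm.} Choose $c_i=u_i$, so that $T_{ij}-c_i=\theta_{ji}(u_j-u_i)+\chi_{ij}(u_i+u_j)+r_{ij}$. For all $i\ne j$,
\[
\frac{\pi_i}{P_j}\theta_{ji}^2\le\theta_{ij}\theta_{ji},\qquad\frac{\pi_i}{P_j}\chi_{ij}^2\le\chi_{ij},\qquad\frac{\pi_i}{P_j}r_{ij}^2\le3\alpha^2h_i^2h_j^2 .
\]
Together with \eqref{theta}, these give $\cN(T)\lesssim\mathcal E+\alpha\lesssim A$.
\end{proof}

Now take a minimizer of \eqref{P}. Define
\[
\Pi=I-\tfrac1k\one\one\T,\qquad G=\Pi K\Pi,\qquad\Delta=G-\sigma\Pi,\qquad\Lambda=\tfrac1s+\tfrac1n .
\]
Here $G$ is the Gram matrix of the centered prototypes, and $\sigma\Pi$ is that of the simplex. Let $t_{ij}=np_{ij}-1$ for $j\ne i$, and $t_{ii}=0$. The rows $t_i$ of $t$ sum to zero, and $b_i=\sigma\Pi e_i-t_i/n$. Put $\Theta=\|t\|+\cN(t)$. Steps 1--3 show that there are absolute constants $\eta,C_1>0$ such that
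\begin{equation}\label{boot}
\kappa\le\eta\ \text{ and }\ \Theta\le\eta\quad\Longrightarrow\quad\Theta\le C_1\kappa .
\end{equation}
Assume the left side, with $\eta$ small. The hidden constants below do not depend on $\eta$. By \eqref{basic} and the definition of $\kappa$, we have $\|\wb\|\lesssim\kappa/k$.

\emph{Step 1: $t$ is nearly symmetric.} We have $\Delta_{ii}=-2(w_i-\wb)\T\wb-\|\wb\|^2$. So the diagonal part of $\Delta$ satisfies
\[
\|\diag\Delta\|\le2(\sigma+\|\Delta\|)^{1/2}\|\wb\|+\sqrt k\|\wb\|^2\lesssim(1+\|\Delta\|)\kappa/k .
\]
By \eqref{feat}, the quantity $\frac{\zeta_i}s\log(1+t_{ij})-(Gb_i)_j$ is the same for all $j\ne i$. Also $Gb_i=\sigma b_i+\sigma\Delta e_i-\Delta t_i/n$. Therefore, for some numbers $g_i$ and all $j\ne i$,
\[
\sigma\Lambda t_{ij}=\sigma\Delta_{ij}+S_{ij}+g_i,\qquad S_{ij}=\frac{\sigma t_{ij}-\zeta_i\log(1+t_{ij})}s-\frac{(t\Delta)_{ij}}n .
\]
Set $S_{ii}=0$. Summing over $j\ne i$ and using $\Delta\one=0$ gives $ng_i=\sigma\Delta_{ii}-\sum_jS_{ij}$. Hence
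\begin{equation}\label{DS}
\|\Delta-\Lambda t\|\lesssim\|S\|+\|\diag\Delta\|,\qquad[\Delta-\Lambda t]\lesssim[S]+\|\diag\Delta\| .
\end{equation}
Since $\|S\|\lesssim\|t\|/s+\eta\|\Delta\|$ and $1/k\le\Lambda\le3/2$, the first bound yields
\begin{equation}\label{Delta}
\|\Delta\|\lesssim\Lambda(\|t\|+\kappa)\lesssim\Lambda\eta .
\end{equation}
So $G\succeq\frac12\Pi$. In particular $W$ has rank $k-1$, and \eqref{form} is an equality. Next,
\[
\zeta_i^2=b_i\T Gb_i=\sigma^2+\sigma^2\Delta_{ii}-\frac{2\sigma(t\Delta)_{ii}}n+\frac{t_i\T Gt_i}{n^2},
\]
so $\zeta_i=\sigma+O(\eta/k)$. It follows that $|\sigma t_{ij}-\zeta_i\log(1+t_{ij})|\lesssim\eta|t_{ij}|/k+t_{ij}^2$. The matrix $(t_{ij}^2)$ has $[\,\cdot\,]$-norm at most $2\|t\|^2$, and so $[S]\lesssim\eta\|t\|/s+\|t\|\|\Delta\|\lesssim\Lambda\eta\|t\|$. As $\Delta$ is symmetric, the second bound in \eqref{DS} gives
\begin{equation}\label{asym}
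[t-t\T]\lesssim\eta\|t\|+\kappa .
\end{equation}

\emph{Step 2: the multipliers.} Let $c_i$ attain the minimum in $\cN(t)$. It is a weighted mean of the $t_{ij}$, so $|c_i|\le\eta$. Put $E_{ij}=t_{ij}-c_i$ for $j\ne i$, $E_{ii}=0$, and $\sigma_i=\sigma+c_i/n$. Then
\begin{equation}\label{E}
b_i\T\xi=\sigma_i\xi_i-(E\xi)_i/n\quad(\xi\perp\one),\qquad\sum_i\mu_iE_{ij}^2\lesssim\cN(t)^2P_j .
\end{equation}
The relation $Wv=0$ can be written as $W\Pi\omega=-V\wb$. With $G\succeq\frac12\Pi$, it gives
\begin{equation}\label{Pom}
\|\Pi\omega\|\lesssim V\|\wb\| .
\end{equation}
Apply the equality \eqref{form} to $\xi=e_j-e_l$. By \eqref{E} and \eqref{Pom},
\[
|\omega_j+\omega_l|\lesssim P_j+P_l+\eta\,|\omega_j-\omega_l| .
\]
Use this for the three pairs in $\{1,2,j\}$, where $j\ge3$. Each of the three multipliers is a signed half-sum of the three pair sums, so all three are $O(P_j)$. Since $P_3\le\frac32P_1$, we get $|\omega_j|\lesssim P_j$ for every $j$.

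We claim that either $\tilde\omega=\omega$ or $\tilde\omega=\Pi\omega$ satisfies
\begin{equation}\label{rankone}
n|\tilde\omega_i\tilde\omega_j|/V\lesssim\kappa P_iP_j\qquad\text{for all }i,j .
\end{equation}
There are three cases.
\begin{itemize}
\item If $\kappa=k/\lambda$, then $V\ge\lambda$ by \eqref{basic}, and $\tilde\omega=\omega$ works.
\item If $\kappa=k^2\|\wb\|$ and $\|\Pi\omega\|\ge\frac1{4k}$, then $n/V\lesssim\kappa$ by \eqref{Pom}, and $\tilde\omega=\omega$ works again.
\item Suppose that $\kappa=k^2\|\wb\|$ and $\|\Pi\omega\|<\frac1{4k}$. By \eqref{basic}, $\sum_j\omega_j\ge\frac12$. So every $\omega_j\ge\frac1{4k}$, and every $P_j\gtrsim1/k$. Then $\tilde\omega=\Pi\omega$ works, because $n\|\Pi\omega\|^2/V\lesssim\|\wb\|=\kappa/k^2$ by \eqref{Pom}.
\end{itemize}

\emph{Step 3: applying the linear estimate.} For $\xi\perp\one$, the equality \eqref{form} reads
\[
\sum_i\mu_i\big(\sigma_i\xi_i-(E\xi)_i/n\big)^2=\sum_j\omega_j\xi_j^2-(\tilde\omega\T\xi)^2/V .
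\]
Two symmetric matrices whose quadratic forms agree on $\one^\perp$ differ by a matrix of the form $y\one\T+\one y\T$. Compare the off-diagonal entries, absorb the terms $\mu_i\sigma_ic_i$ into $y$, and put $X_{ij}=(\sigma_i/\zeta_i)t_{ij}$. For a suitable $y$ and all $i\ne j$, this gives
\[
\pi_iX_{ij}+\pi_jX_{ji}=y_i+y_j+Q_{ij},\qquad Q_{ij}=\frac{n\tilde\omega_i\tilde\omega_j}V+\frac1n\sum_l\mu_lE_{li}E_{lj}.
\]
By \eqref{rankone}, \eqref{E} and the Cauchy--Schwarz inequality,
\[
|Q_{ij}|\lesssim\kappa P_iP_j+\cN(t)^2\sqrt{P_iP_j}/k\le(\kappa+\cN(t)^2)\sqrt{P_iP_j}\,h_ih_j .
\]
Since $\sigma_i/\zeta_i=1+O(\eta/k)$, we have $\Theta\lesssim\|X\|+\cN(X)$, and \eqref{asym} gives $[X-X\T]\lesssim\eta\|t\|+\kappa$. Lemma~\ref{lem:linear} now yields $\Theta\lesssim\kappa+\eta\Theta$. For small $\eta$, this proves \eqref{boot}.

\emph{Step 4: removing the assumption $\Theta\le\eta$.} Let $c=\min\{\eta,\eta/(2C_1)\}$, and suppose that the given minimizer has $\kappa\le c$. For $\lambda'\ge\lambda$, let $\mathcal S(\lambda')$ be the set of minimizing Gram matrices at weight $\lambda'$ whose centroid has norm at most $\|\wb\|$. This set is convex. It is nonempty, because increasing the weight cannot increase the norm of the optimal centroid.

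By \eqref{boot}, each member of $\mathcal S(\lambda')$ has either $\Theta\le\eta/2$ or $\Theta>\eta$. Since $\Theta$ is continuous in $K$, the same alternative holds throughout $\mathcal S(\lambda')$. Limits of minimizers are minimizers, so by compactness each alternative holds on a closed set of weights $\lambda'$. Hence one of them holds on all of $[\lambda,\infty)$.

As $\lambda'\to\infty$, every limit point of minimizers has zero centroid and risk at most that of the simplex. It therefore has equality in \eqref{jensen} for every $i$, which means $t=0$. So the first alternative holds, and \eqref{boot} gives $\|t\|\lesssim\kappa$ for the given minimizer.

Finally, \eqref{Delta} gives $\|\Delta\|\lesssim\Lambda\kappa$, and $K_{ij}=-\frac1n+\Delta_{ij}+O(\|\wb\|)$ for $i\ne j$. Also $\zeta_iz_i=\sigma(w_i-\wb)-W\Pi t_i/n=\sigma w_i+O(\kappa/k)$, so $\|z_i-w_i\|\lesssim\kappa/k$. The bound on $\gamma_{\min}$ follows from $(w_i-w_j)\T z_i\ge1-K_{ij}-2\|z_i-w_i\|$. \qed

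\subsection{Proofs of the Remaining Statements}

\begin{proof}[Proof of Corollary~\ref{cor:tol}]
Over correlation matrices the objective is convex. The constraint $\|\wb\|^2\le\varepsilon^2$ is linear in $K$ and strictly feasible. By Lagrange duality, there is $\lambda\ge0$ such that every constrained minimizer minimizes the objective of \eqref{P}, with $\lambda=0$ or $\|\wb\|=\varepsilon$. By Lemma~\ref{lem:centroid}, these matrices are realized in $\mathbb R^d$. Part (a) now follows from Theorem~\ref{thm:upper}.

For (b), take $D_\rho$ with any $\rho\ge1$. Then $\sum_i\pi_iw_i=k\pi_3\wb-(\pi_3-\pi_1)(w_1+w_2)$, with $\frac1k\le\pi_3\le\frac1{k-2}$. Using $x\le(1+x^2)/2$, we get
\[
\sum_i\pi_i\|w_i-\wb\|\le1+\tfrac12\|\wb\|^2-\wb\T\sum_i\pi_iw_i\le1+\frac{2\|\wb\|}{k-2}.
\]
Comparing with the simplex through \eqref{jensen} gives $\lambda\|\wb\|\le2\sigma/(k-2)\le4/k$. Hence $\lambda\le4/(k\varepsilon)$ for every $\rho\ge1$, and so $4\lambda+2\le18/(k\varepsilon)$. Now apply Theorem~\ref{thm:lower} with $\delta=\frac12$, and use $k-5\ge k/2$.
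\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
Let $F_i(x)=\log(1+e^{s(x+\beta_i)})$. This function is convex, and $0<F_i'<s$. The optimal features are unchanged, and the objective is $\sum_i\pi_iF_i(\varphi_i)+\lambda\|\wb\|^2$. Let $K$ minimize it over correlation matrices, and put $a_i=F_i'(\varphi_i(K))$.

Along the segment from $K$ to any $K'$, each $\varphi_i$ lies below its chord. Differentiating at $K$ the resulting upper bound on the objective shows that $K$ also minimizes $\sum_i\pi_ia_i\varphi_i+\lambda\|\wb\|^2$. This is \eqref{P} with proportions $\pi_ia_i/Z$ and weight $\lambda/Z$, where $Z=\sum_i\pi_ia_i\le s$. In particular $K$ is realized in $\mathbb R^d$, and (a) follows.

In (b) we may assume that $K$ is invariant, by averaging. Since $\varphi_i\ge\frac{\log n}s-2\ge0$, we have $s/2\le a_i\le s$. So the new proportions have imbalance ratio at least $\rho/2$, and the new weight is at most $2\lambda/s$. Apply Theorem~\ref{thm:lower} with $\delta=\frac12$.
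\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $\lambda\ge\sigma$. If $\wb\ne0$, then some $w_i$ has $w_i\T\wb>0$, and so $\sum_i\pi_i\|w_i-\wb\|<1+\|\wb\|$. By \eqref{jensen}, the objective then exceeds that of the simplex. Hence every minimizer has $\wb=0$ and equality in \eqref{jensen}. Each $p_i$ is therefore uniform, and \eqref{feat} gives $z_i=w_i$ and $w_i\T w_j=-1/n$ for $j\ne i$.

Let $\lambda<\sigma$, and fix a small $\tau>0$. Choose unit vectors with $w_1\T w_j=-\frac1n-\tau$ for all $j\ge2$, such that their components orthogonal to $w_1$ sum to zero. Then $\|\wb\|=\tau/\sigma$ and $\varphi_1\le\frac{\log n}s-\sigma-\tau$. For $\pi_1$ close enough to $1$, this configuration has a smaller objective than the simplex.
\end{proof}

\end{document}
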